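# A Short Convergence Proof for Dual-Based Weight Selection in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Approximate Linear Programming (ALP), state-relevance weights determine where the value function of a Markov Decision Process (MDP) is fitted most closely. Li, Cire, Diamant, and Sarhangian (2026) choose these weights by iterating on the minimum-norm dual solution, and their main theorem states that the iteration is a contraction under sufficient smoothing. Their proof relies on the piecewise-affine structure of parametric linear and quadratic programs. We give a short, self-contained proof that avoids this theory. If the dual solution were not Lipschitz in the weights, two such solutions could be moved toward each other without losing feasibility or optimality, which would reduce the sum of their squared norms. The rest of the proof takes one derivative and one subtraction of balance equations. We recover the theorem in full and weaken its condition on the smoothing parameters.

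**Key words:** approximate linear programming, state-relevance weights, sensitivity analysis

## 1. Introduction

ALP approximates the value function of a large MDP by a linear combination of basis functions, with coefficients obtained from a linear program (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). The objective of this program assigns a weight to each state. The bounds of de Farias and Van Roy (2003) favor weights that match the discounted occupancy of the resulting policy, so choosing the weights becomes a fixed-point problem.

Li et al. (2026) address this problem with the Dual Iterative Algorithm (DIA), which turns the minimum-norm optimal dual solution into a smooth policy and moves the weights toward that policy's occupancy. Their main result, Theorem 2 of their paper, shows that DIA converges geometrically to a unique fixed point. We know of no other proof of it.

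The difficult step is to show that the selected dual solution is Lipschitz in the weights, even when the linear program is degenerate. Li et al. divide the simplex into regions on which the optimal value is affine, apply the multiparametric quadratic programming theorem of Bemporad et al. (2002) in each region, and join the pieces. One could instead use the theory of polyhedral multifunctions (Robinson 1981), or combine stability of linear programs (Mangasarian and Shiau 1987) with stability of projections onto moving polyhedra (Yen 1995). Each of these routes places the difficulty in a general sensitivity theorem.

*Contributions.* We prove this step directly, using the Bolzano–Weierstrass theorem and a quadratic identity. We also shorten the other two steps, and in doing so improve the Lipschitz constant of the policy from a sum of two terms to their maximum. Apart from elementary analysis, the proof uses only Banach's fixed-point theorem.

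The central device, exchanging a sign-compatible vector between two optimal solutions, is classical. It underlies sensitivity results for network flows (Granot and Veinott 1985), linear and integer programs (Cook et al. 1986), and separable convex programs (Granot and Skorin-Kapov 1990, Gautier et al. 1998), the last being closest to our setting. The vector to be exchanged usually comes from a conformal decomposition (see Ekbatani et al. 2021). We obtain it as a limit of normalized differences, a standard step in proofs of error bounds, and so need no decomposition theorem. The softmax estimate (Nair 2025, Li et al. 2026) and the occupancy perturbation bound (Achiam et al. 2017) are also known, and both are proved below.

Sections 2 and 3 recall the model and the algorithm. Section 4 gives the proof and compares it with the original, and Section 5 concludes.

## 2. Problem Description

Consider an MDP with finite state space $\mathcal S$, finite nonempty action sets $\mathcal A(x)$, costs $g(x,a)$, transition probabilities $P(y\mid x,a)$, and discount factor $\alpha\in(0,1)$. Write $\mathcal N$ for the set of state-action pairs and $\Delta(\mathcal S)$ for the probability simplex on $\mathcal S$.

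For a stationary randomized policy $\pi$ and an initial distribution $\nu$, the normalized discounted occupancy $\mu=\mu_{\pi,\nu}\in\Delta(\mathcal S)$ is given by $\mu(y)=(1-\alpha)\sum_{t\ge0}\alpha^t\Pr(X_t=y)$, where $X_t$ is the state at time $t$. Separating the term $t=0$ gives the balance equations

$$
\mu(y)=(1-\alpha)\nu(y)+\alpha\sum_{(x,a)\in\mathcal N}\mu(x)\,\pi(a\mid x)\,P(y\mid x,a),\qquad y\in\mathcal S. \tag{1}
$$

Let $\Phi\in\mathbb R^{|\mathcal S|\times K}$ be the matrix of basis functions. Its columns are linearly independent, and the first is identically one. Set $A_{(x,a),y}=\mathbf 1\{y=x\}-\alpha P(y\mid x,a)$ and $B=(A\Phi)^\top$. For weights $c\in\Delta(\mathcal S)$, the dual of the ALP is

$$
\min\{\,g^\top\lambda:\ B\lambda=\Phi^\top c,\ \lambda\ge0\,\}. \tag{dALP}
$$

This program is feasible: by (1), for any policy $\pi$ the vector $\lambda(x,a)=\mu_{\pi,c}(x)\pi(a\mid x)/(1-\alpha)$ satisfies $A^\top\lambda=c$. Its feasible set is bounded, because the first constraint reads $(1-\alpha)\|\lambda\|_1=1$. The optimal set is therefore nonempty, compact, and convex, and has a unique element $\bar\lambda(c)$ of minimum Euclidean norm.

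## 3. Dual-Based Selection of State-Relevance Weights

We recall the two components of DIA from Li et al. (2026). Fix an initial distribution $\nu$, a target policy $q$, and parameters $\tau,\epsilon>0$.

*Policy Generation.* Given $\lambda\ge0$ and a state $x$, write $\lambda_x=(\lambda(x,a))_{a\in\mathcal A(x)}$ and set

$$
s=\sum_{a\in\mathcal A(x)}\lambda(x,a),\qquad
\omega=\frac{s}{s+\epsilon},\qquad
\sigma_a=\frac{\exp(\lambda(x,a)/\tau)}{\sum_{b\in\mathcal A(x)}\exp(\lambda(x,b)/\tau)}.
$$

The policy generated by $\lambda$ is

$$
\pi(\cdot\mid x;\lambda)=\omega\,\sigma+(1-\omega)\,q(\cdot\mid x). \tag{2}
$$

*Weight-Update Rule.* Let $\pi_c$ be the policy generated by $\bar\lambda(c)$, and let $F(c)=\mu_{\pi_c,\nu}$. For a step size $\eta\in(0,1]$, DIA iterates $c^{(m+1)}=T_\eta(c^{(m)})$, where

$$
T_\eta(c)=(1-\eta)c+\eta F(c). \tag{3}
$$

The map $T_\eta$ sends $\Delta(\mathcal S)$ into itself and has the same fixed points as $F$.

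## 4. Convergence Analysis

Section 4.1 contains the complete proof. Section 4.2 checks that it covers the statements of Li et al. and identifies the steps it removes.

### 4.1. Convergence

We begin with the dual solution. A vector $h$ *conforms* to a vector $d$ if $h_id_i>0$ whenever $h_i\ne0$.

**Lemma 1 (Dual Stability).** *There is a constant $0<L_d<\infty$ such that*

$$
\|\bar\lambda(c)-\bar\lambda(c')\|_1\le L_d\|c-c'\|_1\qquad\text{for all }c,c'\in\Delta(\mathcal S). \tag{4}
$$

*Proof of Lemma 1.* *Exchange.* Let $\lambda=\bar\lambda(c)$, $\lambda'=\bar\lambda(c')$, and $d=\lambda'-\lambda$. We claim that no nonzero $h\in\ker B$ conforms to $d$. Otherwise, scale $h$ so that each nonzero $h_i$ lies strictly between $0$ and $d_i$. Then $\lambda+h$ and $\lambda'-h$ lie coordinatewise between $\lambda$ and $\lambda'$, so they are nonnegative, and hence feasible for $c$ and $c'$, respectively. Optimality of $\lambda$ gives $g^\top h\ge0$, and optimality of $\lambda'$ gives $g^\top h\le0$. Both new vectors are therefore optimal. However,

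$$
\|\lambda+h\|_2^2+\|\lambda'-h\|_2^2
=\|\lambda\|_2^2+\|\lambda'\|_2^2-2\sum_i h_i(d_i-h_i)
<\|\lambda\|_2^2+\|\lambda'\|_2^2,
$$

which contradicts the minimum-norm property of $\lambda$ or of $\lambda'$.

*Limit.* If the lemma fails, then for each positive integer $n$ there are weights $c_n,c_n'$ for which $d_n=\bar\lambda(c_n')-\bar\lambda(c_n)$ satisfies $\|d_n\|_1>n\|c_n'-c_n\|_1$. Along a subsequence, $d_n/\|d_n\|_1$ converges to a vector $h$ with $\|h\|_1=1$, and

$$
Bh=\lim_n\frac{\Phi^\top(c_n'-c_n)}{\|d_n\|_1}=0.
$$

Since there are finitely many coordinates, $h$ conforms to $d_n$ for all large $n$ in the subsequence. This contradicts the claim. ∎

We next bound the sensitivity of the policy by differentiating (2) as a whole.

**Lemma 2 (Policy Stability).** *With $L_p=\max\{2/\epsilon,\,1/(2\tau)\}$, all $\lambda,\lambda'\ge0$ satisfy*

$$
\|\pi(\cdot\mid x;\lambda)-\pi(\cdot\mid x;\lambda')\|_1\le L_p\|\lambda_x-\lambda_x'\|_1\qquad\text{for all }x\in\mathcal S. \tag{5}
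$$

*Proof of Lemma 2.* Let $e_b$ be the unit vector of action $b\in\mathcal A(x)$. The product rule gives

$$
\frac{\partial\pi(\cdot\mid x;\lambda)}{\partial\lambda(x,b)}
=\frac{(1-\omega)^2}{\epsilon}\bigl(\sigma-q(\cdot\mid x)\bigr)+\frac{\omega}{\tau}\,\sigma_b\,(e_b-\sigma).
$$

Here $0\le\omega\le1$, $\|\sigma-q(\cdot\mid x)\|_1\le2$, and $\sigma_b\|e_b-\sigma\|_1=2\sigma_b(1-\sigma_b)\le1/2$. Each partial derivative thus has 1-norm at most $(1-\omega)\frac2\epsilon+\omega\frac1{2\tau}\le L_p$. Integrating along the segment from $\lambda_x$ to $\lambda_x'$ proves (5). ∎

We state the theorem for arbitrary valid constants, so that it also applies to the smallest ones.

**Theorem 1 (Convergence).** *Let $L_d>0$ satisfy (4), and let $L_p\ge0$ satisfy (5) for all $\lambda,\lambda'$ in the range of $\bar\lambda$. Suppose that $\alpha L_pL_d<1-\alpha$. For the constant $L_p$ of Lemma 2, this means*

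$$
\epsilon>\frac{2\alpha L_d}{1-\alpha},\qquad \tau>\frac{\alpha L_d}{2(1-\alpha)}. \tag{6}
$$

*Then, for every $\eta\in(0,1]$, the map $T_\eta$ is a 1-norm contraction of $\Delta(\mathcal S)$ with modulus*

$$
\gamma_\eta=1-\eta+\eta\,\frac{\alpha L_pL_d}{1-\alpha}<1.
$$

*Consequently, $F$ has exactly one fixed point $c^\star$, and from every $c^{(0)}\in\Delta(\mathcal S)$,*

$$
\|c^{(m)}-c^\star\|_1\le\gamma_\eta^m\,\|c^{(0)}-c^\star\|_1,\qquad m=0,1,2,\ldots.
$$

*Proof of Theorem 1.* Let $\mu=F(c)$ and $\mu'=F(c')$. Subtract their balance equations (1), take absolute values, and sum over $y$. This gives

$$
\begin{aligned}
\|\mu-\mu'\|_1
&\le\alpha\sum_{(x,a)\in\mathcal N}\bigl|\mu(x)\pi_c(a\mid x)-\mu'(x)\pi_{c'}(a\mid x)\bigr|\\
&\le\alpha\|\mu-\mu'\|_1+\alpha\sum_{x\in\mathcal S}\mu'(x)\,\|\pi_c(\cdot\mid x)-\pi_{c'}(\cdot\mid x)\|_1\\
&\le\alpha\|\mu-\mu'\|_1+\alpha L_pL_d\|c-c'\|_1,
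\end{aligned}
$$

where the second line adds and subtracts $\mu'(x)\pi_c(a\mid x)$, and the third uses (5) and (4). Hence $F$ is Lipschitz with constant $\alpha L_pL_d/(1-\alpha)$, and by (3), $T_\eta$ is Lipschitz with constant $\gamma_\eta<1$. Banach's fixed-point theorem on the closed set $\Delta(\mathcal S)$ gives the remaining assertions. ∎

### 4.2. Comparison with the Original Analysis

Li et al. take $L_p=2/\epsilon+1/(2\tau)$ and assume

$$
\epsilon>\frac{2\alpha L_d}{1-\alpha},\qquad
\tau>\frac{\alpha L_d\,\epsilon}{2[(1-\alpha)\epsilon-2\alpha L_d]}. \tag{7}
$$

Their constant exceeds that of Lemma 2, so it satisfies (5), and for this constant (7) is a rearrangement of $\alpha L_pL_d<1-\alpha$. Theorem 1 therefore gives their Theorem 2 with the same $L_d$ and the same modulus. It also gives their Theorem 1, which asserts the existence of a fixed point under the same hypotheses.

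Using the constant of Lemma 2 instead yields a strictly smaller modulus on the strictly larger parameter region (6). In particular, the threshold for $\tau$ no longer diverges as $\epsilon$ approaches its lower limit.

Table 1 lists what each proof requires. The main saving is in the first row: we never determine which constraints are active, introduce multipliers, or describe the solution as a function of $c$.

**Table 1.** Ingredients of the two proofs.

| Step | Li et al. (2026) | This paper |
|---|---|---|
| Dual stability | Piecewise-affine optimal value, polyhedral partition, multiparametric quadratic programming theorem, joining of regions | One exchange and one convergent subsequence |
| Policy stability | Separate bounds for the softmax and the mixing weight, then recombination | One derivative |
| Occupancy stability | Induced transition matrices, resolvent identity, Neumann series | Subtraction of (1) |
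| Fixed point | Brouwer's theorem for existence, Banach's for convergence | Banach's theorem |

## 5. Conclusion

The convergence of DIA follows from an elementary property of minimum-norm optimal solutions: no nonzero vector in the kernel of the constraint matrix conforms to the difference of two of them. Compactness turns this property into Lipschitz continuity, and two direct estimates complete the contraction argument. Like the original proof, this argument does not give a value for $L_d$. Appendix A, which is not needed for the theorem, derives one from the same property.

## Appendix A. An Explicit Dual Constant

Sign arguments are a known source of explicit error bounds for linear systems; see Ekbatani et al. (2021, Section 6) and Guillou et al. (2026, Lemma E.3). The same approach gives a value of $L_d$ that does not depend on the costs $g$. Let $\phi(x)\in\mathbb R^K$ be the transposed row of $\Phi$ for state $x$. Call $I\subseteq\mathcal N$ a *basis* if the corresponding columns of $B$ form a nonsingular $K\times K$ matrix $B_I$.

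**Proposition 1 (Explicit Constant).** *Inequality (4) holds with $L_d=\max_{I,x}\|B_I^{-1}\phi(x)\|_1$, where the maximum is over all bases $I$ and states $x$.*

*Proof of Proposition 1.* Since (dALP) is feasible for every $c$, the range of $B$ contains every $\phi(x)$. Hence $B$ has rank $K$.

Let $d=\bar\lambda(c')-\bar\lambda(c)$, and let $Q$ be the set of vectors $v$ that conform to $d$ and satisfy $Bv=Bd$. Conformity means that $v_i\ge0$, $v_i\le0$, or $v_i=0$ according as $d_i$ is positive, negative, or zero, so $Q$ is a polyhedron containing $d$. By the exchange step of Lemma 1, $Q$ has no nonzero recession direction. It is therefore bounded, and $d$ is a convex combination of its vertices.

At a vertex $v$, the columns of $B$ on the support of $v$ are linearly independent, since a dependence would allow $v$ to move in two opposite directions within $Q$. Extend the support to a basis $I$. Then

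$$
\|v\|_1=\|B_I^{-1}\Phi^\top(c'-c)\|_1\le\sum_{x\in\mathcal S}|c'(x)-c(x)|\,\|B_I^{-1}\phi(x)\|_1\le L_d\|c'-c\|_1.
$$

By convexity of the norm, $d$ satisfies the same bound. ∎
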